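\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\begin{frontmatter}
\title{The Cost of Confidence in Gaussian Process Classification Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Gaussian process classification bandits, noisy values of a function $f$ drawn from a Gaussian process prior are used to decide whether the region $f\geq h$ covers at least a rate $w$ of the domain, with margin $\eps$ and error probability $\delta=e^{-L}$. For a Mat\'ern prior of smoothness $\nu$ in dimension $d$, the sample complexity bound of Hayashi et al.\ is $(L/\eps^2)^{1+d/(2\nu)}$ up to logarithmic factors. We determine the optimal sample complexity on the unit cube and on fine grids for every $\nu>1$ and $d$, jointly in $\eps$ and $\delta=O(\eps^3)$, up to powers of $\log(1/\eps)$. At high confidence it is $\Theta((L/\eps^2)^{\min\{3/2,\,1+d/(2\nu)\}})$. Thus the known bound is essentially optimal there when $d\leq\nu$. For all $d>\nu$, the best error probability after $T$ queries is $\exp(-\Theta(T^{2/3}))$, a rate that their algorithm misses under every arm selection policy. At intermediate confidence, the exponent of $L$ rises as high as $5/2$.
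\end{abstract}
\end{frontmatter}

\section{Introduction}

Some diagnoses are defined by an area: a specimen is abnormal when the part of it with a high badness index is large enough. If the index is measured one point at a time, as in Raman microscopy, the speed of the diagnosis depends on the number of measurements. \citet{Hayashi} formalized this task as Gaussian process classification bandits. The index is a function $f$ drawn from a Gaussian process (GP) prior, and one must decide whether the rate of points with $f\geq h$ is at least $w$, with margin $\eps$ and error probability $\delta$.

Their framework algorithm GPCB[ASP] keeps a confidence interval for each point of a grid $D$, and stops when enough intervals have cleared the threshold. With any arm selection policy (ASP) that selects an uncertain point, it stops within $T(2\eps)$ queries. With the policy FCB, it stops within $T(\Delta_w+\eps)$ queries with probability $1-\delta$, where $\Delta_w$ is the distance from $h$ to the upper $w$-quantile of $f$. Here $T(\Delta)$ is the first $t$ at which $t/(\beta_t\gamma_t)$ exceeds a constant multiple of $\Delta^{-2}$, where $\beta_t=2\log(|D|\pi^2t^2/6\delta)$ and $\gamma_t$ is the maximum information gain. The same function $T$ bounds the cost of level set estimation, in which every point must be labeled.

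In this paper, we ask how far this function can be lowered for a Mat\'ern prior of smoothness $\nu>1$ on $[0,1]^d$. Put
\[
p=d/\nu,\qquad L=\log(1/\delta).
\]
The bound $\gamma_t=\tilde O(t^{p/(2+p)})$ \citep{Vakili} gives $T(\eps)=\tilde O((L/\eps^2)^{1+p/2})$ on grids of polynomial size. We prove that the optimal sample complexity is
\begin{equation}\label{eq:Psi}
\Psi(\eps,L)=\frac{L}{\eps^2}\left[1+\Bigl(\frac{\sqrt L}{\eps}\Bigr)^{\min\{1,p\}}\min\{1,L\eps^p\}^{\min\{1,2/p\}}\right]
\end{equation}
up to powers of $\log(1/\eps)$, and up to constants once $L$ is slightly larger than $\eps^{-p}$. Table~\ref{tab} lists the cases.

\begin{table}[h]
\centering
\caption{Optimal sample complexity up to powers of $\log(1/\eps)$.}\label{tab}
\small
\begin{tabular}{lccc}
\toprule
 & $d\leq\nu$ & $\nu<d\leq2\nu$ & $d>2\nu$\\
\midrule
$L\leq\eps^{-p}$ & $L^{2+p/2}\eps^{-2}$ & $L\eps^{-2}+L^{5/2}\eps^{p-3}$ & $L\eps^{-2}+L^{3/2+2/p}\eps^{-1}$\\
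$L\geq\eps^{-p}$ & $(L/\eps^2)^{1+p/2}$ & $(L/\eps^2)^{3/2}$ & $(L/\eps^2)^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The bound of \citet{Hayashi} is therefore optimal up to logarithmic factors when $d\leq\nu$ and $L\geq\eps^{-p}$. For $d>\nu$, the high-confidence exponent stays at $3/2$, whatever the dimension and the smoothness. We also show that GPCB[ASP] needs $\Omega(L^{1+p/2})$ queries for every ASP, including the rate estimation versions, so no policy brings it down to this exponent. At a fixed margin, no algorithm has cost linear in $\log(1/\delta)$. The usual way of raising confidence, repetition and a majority vote, fails because a smaller $\delta$ obliges the algorithm to handle less likely functions.

The lower bound comes from functions that have a steep wall between two flat plateaus. The wall makes the answer sensitive to a very small area, and either plateau can hide such an area. The upper bound shows that there is no other obstruction. Its main step is a large deviation estimate: at each scale, the area in which $f$ is close to $h$ is controlled by the area in which it is very close to $h$, except in about $L$ cells. Our algorithm removes those cells and counts the rest by random sampling.

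\subsection*{Related Work}

Classification bandits were introduced by \citet{Tabata21}, and an asymptotically optimal algorithm for a fixed finite set of uncorrelated arms was given by \citet{Tabata23}. On a fixed finite set, the cost is eventually linear in $\log(1/\delta)$, with a coefficient that depends on the number of arms. We consider grids fine enough to represent the area ratio. For the GP problem, we know of no earlier lower bound.

For level set estimation, \citet{Gotovos} proved the bound $T(2\eps)$, and \citet{Mason} gave instance-dependent bounds that match lower bounds in the linear case. Hiding one of many disjoint bumps is the standard method for lower bounds over a ball of a reproducing kernel Hilbert space (RKHS) \citep{Scarlett,Cai}. Measuring prior mass by a small ball probability and a shift, and controlling a GP by Borell's inequality, are standard in Bayesian nonparametrics \citep{vdV}. We use both methods. The additional difficulty here is that a small bump usually does not change an area ratio enough to change the answer.

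Estimating the rate of arms above a threshold is also studied in infinite-armed bandits \citep{Wang} and in nested simulation \citep{Broadie}. \citet{Giles} estimate this rate to root mean square error $\eps$ at cost $O(\eps^{-2}\log^2(1/\eps))$, assuming a bounded density near the threshold. The last stage of our algorithm is a version of their adaptive multilevel estimator. At small $\delta$ their assumption cannot be taken for granted, and our earlier stage restores a substitute for it. Splitting independent local components off a GP, as we do in Lemma~\ref{lem:heavy}, follows the idea of local nondeterminism \citep{Berman}.

\section{Problem Settings}

Let $X=[0,1]^d$, and let $|A|$ denote the volume of $A\subset X$. We draw $f$ from $\mathrm{GP}(0,k)$, where $k$ is stationary, $k(x,x)\leq1$, and the spectral density of $k$ lies between two positive multiples of $(1+\|\omega\|^2)^{-\nu-d/2}$ for some $\nu>1$. This includes the Mat\'ern kernels. Then $f$ is continuously differentiable, and the RKHS $\HH$ of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb{R}^d)$ with an equivalent norm. A query at $x\in X$ returns $f(x)$ plus independent Gaussian noise of mean $0$ and variance $\sigma^2>0$. We fix $h\in\mathbb{R}$ and $w\in(0,1)$.

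\begin{problem}[Area Classification with Margin $\eps$]\label{prob}
Call $f$ positive if $|\{f\geq h+\eps\}|\geq w$, and negative if $|\{f<h-\eps\}|>1-w$. After adaptively chosen queries, output ``positive'' or ``negative''. The probability that $f$ is of one type and the output is the other must be at most $\delta$.
\end{problem}

The probability is over the prior, the noise and the algorithm, as in the proofs of \citet{Hayashi}. Let $T^*(\eps,\delta)$ be the least $T$ such that Problem~\ref{prob} can be solved with at most $T$ queries. With $q(f)=\sup\{t:|\{f\geq t\}|\geq w\}$, the two types are $q(f)\geq h+\eps$ and $q(f)<h-\eps$, and $\Delta_w=|q(f)-h|$.

For the finite version, let $D_n$ be the set of centers of the $n^d$ congruent subcubes of $X$. We define $T^*_n(\eps,\delta)$ in the same way, with queries restricted to $D_n$ and volumes replaced by rates of points in $D_n$. Corollary~\ref{cor:grid} transfers our results to $T^*_n$.

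Throughout, $0<\eps\leq1/2$, $L\geq1$ and $\ell=\log(e/\eps)$. The letters $c,C$ denote positive constants that depend only on $k,d,\sigma,h,w$ and may change from line to line. Only queries are counted as cost.

\section{Lower Bounds}

\subsection{Hard Instances}

We first describe the construction informally. An algorithm must handle any family of functions whose prior probability is much larger than $e^{-L}$. This allows three features.
\begin{description}
\item[Wall] The function crosses $h$ only near one hyperplane, with slope about $\sqrt L$, and $|\{f\geq h\}|$ is almost exactly $w$. An additional area of order $\eps/\sqrt L$ then decides the answer.
\item[Plateaus] On each side of the wall, $f$ stays at distance about $u\geq\eps$ from $h$ in a ball. Such a ball can have volume about $\min\{1,Lu^p\}$.
\item[Bump] One plateau may contain a bump of height about $u$ that crosses $h$. Its volume must be at least about $(u/\sqrt L)^p$ for the prior to allow it, and at least about $\eps/\sqrt L$ for it to matter.
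\end{description}
Either output requires excluding the bump from one of the plateaus, at a cost of $L/u^2$ for each possible position. This suggests the lower bound
\begin{equation}\label{eq:Phi}
\Phi(u)=\frac{L}{u^2}\cdot\frac{\min\{1,Lu^p\}}{\max\{\eps/\sqrt L,\,(u/\sqrt L)^p\}},\qquad \eps\leq u\leq1.
\end{equation}
Maximizing over $u$ and adding $L/\eps^2$ gives $\Psi$ within a factor of two (Lemma~\ref{lem:Psi}).

\subsection{Sample Complexity Lower Bounds}

\begin{theorem}\label{th:lower}
If $\delta\leq c\eps^3$, then $T^*(\eps,\delta)\geq c\,\ell^{-C}\Psi(\eps,L)$. If moreover $L\geq C\eps^{-p}\ell^{3+p/2}$, then $T^*(\eps,\delta)\geq c\,\Psi(\eps,L)$.
\end{theorem}
\begin{proof}
See \ref{app:lower}.
\end{proof}

The theorem also limits gap-dependent guarantees. Suppose that an algorithm for Problem~\ref{prob} stops within $T'(\Delta_w+\eps)$ queries with probability $1-\delta$, where $T'$ is nonincreasing. Truncating it shows that $T'(\eps)\geq T^*(\eps,2\delta)$.

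For GPCB itself, the exponent $1+p/2$ of $L$ cannot be lowered in any dimension.

\begin{theorem}\label{th:gpcb}
Let $n\geq L\geq C$. For every arm selection policy ASP, Algorithm GPCB[ASP] on $D_n$ makes at least $cL^{1+p/2}$ queries with probability at least $0.9$.
\end{theorem}
\begin{proof}
See \ref{app:gpcb}.
\end{proof}

\section{Proposed Method}

\subsection{Algorithm PEEL}

Let $u_j=2^{-j}$, and define $J$ by $\eps/16<u_J\leq\eps/8$. Let $\eta_0=c_0\eps/\sqrt L$, where $c_0\leq1$ is the constant of Lemma~\ref{lem:margin}. The algorithm has three components.
\begin{description}
\item[Estimator] $\mathrm{EST}(u,\eta)$ is a piecewise polynomial estimate of $f$ whose error exceeds $u$ on a volume of at most $\eta$ (Lemma~\ref{lem:est}). Each piece uses only queries in its own dyadic cube, so it can be computed on part of $X$ at a proportional cost.
\item[Probe] A probe of depth $j$ at $x$ goes through the scales $i=0,\dots,j$. At scale $i$, it averages $\lceil C\ell u_i^{-2}\rceil$ new values at $x$. If the average $\bar y$ satisfies $|\bar y-h|>2u_i$, the probe \emph{exits} with the sign of $\bar y-h$. A probe that never exits \emph{survives}. Its \emph{charge} is $u_j^2/\ell$ times its number of queries, plus $1$ if it survives.
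\item[Cells] Let $r(u)$ be the smallest $r\in\{1,1/2,1/4,\dots\}$ with $r^\nu\geq u\sqrt\ell$, or $1$ if there is none. The cells of level $j$ are the dyadic cubes of side $r(64u_j)$.
\end{description}

\begin{algorithm}[h]
\caption{PEEL$(\eps,L,h,w)$}\label{alg}
\begin{algorithmic}[1]
\STATE $U\gets X$
\FOR{$j=0,\dots,J$}
\STATE $W\gets\emptyset$ if $j=0$, and $W\gets U$ otherwise
\WHILE{$|W|>0$ and the total charge at this level is at most $C\ell L$}
\STATE Run a probe of depth $j$ at a uniform point $x\in W$
\STATE If it survives, delete from $W$ the level-$j$ cell containing $x$
\ENDWHILE
\STATE Compute $\hat f_j=\mathrm{EST}(u_j/8,\eta_0/(8J+8))$ on the deleted cells (on $X$ if $j=0$)
\STATE For all $x\in U\setminus W$ with $|\hat f_j(x)-h|>u_j/4$, or all $x\in U\setminus W$ if $j=J$, set $s(x)\gets\mathrm{sign}(\hat f_j(x)-h)$ and delete $x$ from $U$
\ENDFOR
\FOR{$j=0,\dots,J$ (skipped if $|U|=0$)}
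\STATE Spend $C\ell^7L/\eps^2$ queries on probes of depth $j$ at independent uniform points of $U$
\STATE $\bar Y_j\gets$ the mean of $Y_j$ over the completed probes, where $Y_j$ is the exit sign if the probe exits at scale $j$, and $0$ otherwise
\ENDFOR
\RETURN ``positive'' if $\int_{X\setminus U}s+|U|\sum_j\bar Y_j\geq2w-1$, else ``negative''
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} maintains the set $U$ of unlabeled points. The first loop finds plateaus by probing and labels them with the estimator. Unlike GPCB, it allows a small volume of wrong labels. The second loop estimates the signed volume of what remains, without labeling it.

\subsection{Sample Complexity Upper Bounds}

\begin{theorem}\label{th:upper}
For all $\delta\leq1/e$, we have $T^*(\eps,\delta)\leq C\ell^{C}\Psi(\eps,L)$. If $L\geq\eps^{-p}\ell^{1+p/2}$, then $C\,\Psi(\eps,L)$ non-adaptive queries suffice. The constants do not depend on $h$.
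\end{theorem}
\begin{proof}
See \ref{app:upper}.
\end{proof}

Solving the second parts of Theorems~\ref{th:lower} and~\ref{th:upper} for $L$ gives the optimal error for a fixed budget.

\begin{corollary}
For fixed $\eps$ and $T\to\infty$, the least error probability attainable with $T$ queries is
\[
\exp\Bigl(-\Theta\bigl(\eps^2\,T^{\max\{2/3,\ 2\nu/(2\nu+d)\}}\bigr)\Bigr).
\]
\end{corollary}

The next two corollaries give the finite and the gap-dependent forms considered by \citet{Hayashi}. They are proved in \ref{app:cor}.

\begin{corollary}\label{cor:grid}
If $\eps\leq1/4$ and $n\geq(L/\eps)^C$, then
\[
T^*(2\eps,2\delta)\leq T_n^*(\eps,\delta)\leq T^*(\eps/2,\delta^2/16).
\]
Hence Theorems~\ref{th:lower} and~\ref{th:upper} hold for $T_n^*$ after a change of constants.
\end{corollary}

\begin{corollary}\label{cor:gap}
Some algorithm solves Problem~\ref{prob} and, with probability at least $1-\delta$, stops within $C\ell^C\Psi(\min\{1/2,\Delta_w+\eps\},L)$ queries.
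\end{corollary}

\section{Conclusion and Future Work}

We determined the sample complexity of Gaussian process classification bandits under Mat\'ern priors as a joint function of the margin and the confidence. At high confidence, the information gain bound is essentially optimal for $d\leq\nu$. For $d>\nu$ the correct exponent is $3/2$, and attaining it requires a change of the stopping rule of GPCB.

Our lower bound for general algorithms concerns budgets that hold always or with probability $1-\delta$. The expected stopping time may be smaller. Its optimal order, the exact powers of $\log(1/\eps)$, and the cases of $\nu\leq1$ and of the squared exponential kernel are not settled here.

\appendix

\section{Preliminaries}

Fix smooth compactly supported functions $\chi,\theta:\mathbb{R}^d\to[0,1]$ such that $\chi=1$ on $X$, $\theta=1$ on the unit ball, and $\theta=0$ outside the ball of radius $2$. We use the following standard facts.

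\begin{description}
\item[(F1)] For measurable $A$ and $g\in\HH$,
\[
\PP(f\in A+g)\geq\PP(f\in A)^2e^{-\|g\|_\HH^2}.
\]
This is the Cameron--Martin formula followed by the Cauchy--Schwarz inequality.

\item[(F2)] Suppose that a centered Gaussian vector lies in $A$ with probability at least $1/2$. Then, with probability at least $1-e^{-L}$, it is the sum of an element of $A$ and an element of Cameron--Martin norm at most $\sqrt{2L}$ \citep{Borell}. In particular, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:lip}
\sup_X\|\nabla f\|\leq C\sqrt L.
\end{equation}

\item[(F3)] Let $\phi$ be smooth and compactly supported, and let $r\leq1$. If the supports of the functions $\phi((\cdot-z_i)/r)$ do not overlap, then
\[
\Bigl\|\sum_ia_i\phi((\cdot-z_i)/r)\Bigr\|_\HH\leq C_\phi\,r^{-\nu}\|a\|_2.
\]
Indeed, the $H^t$ norm is $O(r^{d/2-t}\|a\|_2)$ for integers $t\geq0$ by scaling, and for all $t\geq0$ by interpolation.

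\item[(F4)] Fix an integer $\kappa>\nu+d/2$ and a compactly supported $C^\kappa$ orthonormal wavelet basis, with the scaling functions included in level $0$. Rescale its level-$j$ elements $\psi_{j,i}$ to the form $2^{-j\nu}\psi(2^jx-z)$. Then $\|\sum a_{j,i}\psi_{j,i}\|_\HH$ is equivalent to $\|a\|_2$ \citep{Meyer}. Hence, for independent standard normal $\xi_{j,i}$, the covariance of $f^\sharp=C\sum\xi_{j,i}\psi_{j,i}$ dominates $k$. By the inequality of \citet{Anderson},
\[
\PP(f\in A)\geq\PP(f^\sharp\in A)
\]
for every closed, convex and symmetric $A\subset C^1(X)$. By a union bound, with probability at least $3/4$,
\begin{equation}\label{eq:xi}
|\xi_{j,i}|\leq C\sqrt{j+1}\quad\text{whenever the support of $\psi_{j,i}$ meets $X$.}
\end{equation}

\item[(F5)] If $Z$ is a sum of independent $[0,1]$-valued variables, each of the inequalities $Z\leq2\EE Z+L$ and $\EE Z\leq2Z+2L$ holds with probability at least $1-e^{-L}$ (Chernoff bounds).
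\end{description}

\begin{lemma}\label{lem:Psi}
$\Psi/2\leq L/\eps^2+\max_{\eps\leq u\leq1}\Phi(u)\leq\Psi$.
\end{lemma}
\begin{proof}
The maximum in the denominator of (\ref{eq:Phi}) is at least $(\eps/\sqrt L)^{\min\{1,p\}}$. Also,
\[
u^{-2}\min\{1,Lu^p\}\leq u^{-2}\min\{1,Lu^p\}^{\min\{1,2/p\}},
\]
and the right side is nonincreasing in $u$. This proves the second inequality.

If $p\leq2$ or $L\eps^p\geq1$, it is an equality at $u=\eps$. In the remaining case, $\Psi=L/\eps^2+L^{3/2+2/p}/\eps$. If $\eps\geq L^{-(1+p)/2}$, the second term equals $\Phi(L^{-1/p})$. Otherwise it is at most the first term, because $1/2+2/p\leq(1+p)/2$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{lemma}\label{lem:test}
Let $A$ be a measurable set of functions and $g,b_1^\pm,\dots,b_M^\pm\in\HH$. Assume that $\|g+b_i^\pm\|_\HH\leq\beta$, and that $\sum_i(b_i^\pm)^2\leq v^2$ on $X$ for each sign. Assume also that $f_0+g+b_i^+$ is positive and $f_0+g+b_i^-$ is negative for all $f_0\in A$ and all $i$. Then any algorithm with at most $T$ queries errs with probability at least
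\[
\Bigl(\frac{\PP(f\in A)}{4M}\Bigr)^2\exp\Bigl(-\beta^2-\frac{Tv^2}{\sigma^2M}\Bigr).
\]
\end{lemma}
\begin{proof}
Fix $f_0\in A$ and run the algorithm on $f_0+g$. One output has probability at least $1/2$. Suppose it is ``negative''; the other case is symmetric. The Kullback--Leibler divergence from this run to the run on $f_0+g+b_i^+$ is $\mathrm{KL}_i=\EE\sum_tb_i^+(x_t)^2/(2\sigma^2)$, so $\mathrm{KL}_i\leq Tv^2/(2\sigma^2M)$ for some $i$. Let $\pi$ be the probability of ``negative'' on $f_0+g+b_i^+$. Data processing gives $\mathrm{KL}_i\geq\frac12\log(1/\pi)-\log2$. Thus the algorithm errs on this function with probability
\[
\pi\geq\tfrac14\exp(-Tv^2/(\sigma^2M)).
\]
One of the $2M$ functions $b=b_i^\pm$ serves in this way for all $f_0$ in a set $A'$ with $\PP(f\in A')\geq\PP(f\in A)/(2M)$. Apply (F1) to $A'+g+b$.
\end{proof}

We now set up the plateaus. Write $x^{(1)}$ for the first coordinate of $x$. Put
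\[
t_0=1-w,\qquad a=\min\{w,1-w\}/8,\qquad z_\pm=(t_0\pm4a,\tfrac12,\dots,\tfrac12).
\]
For $R=a2^{-n}$ with an integer $n\geq0$, the plateaus $P_\pm$ are the balls of radius $R$ around $z_\pm$. Let $\theta_{-1}=\chi$ and $\theta_j(x)=\sum_\pm\theta(2^j(x-z_\pm)/a)$ for $j\geq0$, and define
\[
\Gamma=\sum_{j=0}^n2^{-j\nu}(\theta_{j-1}-\theta_j).
\]
The $\theta_j$ decrease in $j$. Therefore $0\leq\Gamma\leq1$, $\Gamma=0$ on $P_\pm$, and $\Gamma=1$ at the points of $X$ with $|x^{(1)}-t_0|\leq2a$. By (F3), $\|\Gamma\|_\HH\leq C(n+1)$.

Let $\rho(x)$ be the distance from $x\in X$ to $\{z_-,z_+\}$. If $\rho(x)\geq2R$, the weights $\theta_{j-1}(x)-\theta_j(x)$ sum to $1$, and a weight with $j\geq1$ vanishes unless $\rho(x)\leq2^{-j}$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma(x)\geq c\rho(x)^\nu\quad\text{when }\rho(x)\geq2R.
\end{equation}

\begin{lemma}\label{lem:small}
Let $\eps\leq u\leq1$, and let $G=C\sqrt\ell$ with $C$ large enough. Let $A$ be the set of functions $f_0$ with $|f_0|\leq u+G\Gamma$ and $|\partial_1f_0|\leq G$ on $X$. Then
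\[
\PP(f\in A)\geq\exp\bigl(-C\ell^2-C\ell^{1+p/2}R^du^{-p}\bigr).
\]
\end{lemma}
\begin{proof}
By (F4), it suffices to consider $f^\sharp$. Under (\ref{eq:xi}), its level-$j$ part is bounded by $C\sqrt{j+1}\,2^{-j\nu}$, and $|\partial_1f^\sharp|\leq C$ because $\nu>1$. Choose $j_0\leq C\ell$ with $2^{j_0d}\leq C(\sqrt\ell/u)^p$ such that the levels above $j_0$ contribute at most $u/2$.

In addition to (\ref{eq:xi}), require $|\xi_{j,i}|\leq cu$ whenever $j\leq j_0$ and the support of $\psi_{j,i}$ comes within distance $2R+2^{-j}$ of $z_-$ or $z_+$. These terms contribute at most $u/2$. There are at most $C(\ell+R^d2^{j_0d})$ of them, and each requirement has probability at least $e^{-C\ell}$. Independence gives the stated probability.

Any other wavelet of level $j\leq j_0$ that is nonzero at $x$ has $\rho(x)>2R+2^{-j}$. These terms thus vanish if $\rho(x)\leq2R$. Otherwise their sum is at most $C\sqrt\ell\,\rho(x)^\nu\leq G\Gamma(x)$ by (\ref{eq:Gamma}).
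\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:lower}}
Write $T=T^*(\eps,\delta)$.

\emph{Step 1: the term $L/\eps^2$.} Since $\PP(|q(f)|\leq C)\geq1/2$, there is $t\in[-C,C]$ for which $\{|q(f)-t|\leq\eps\}$ has probability at least $c\eps$. Apply Lemma~\ref{lem:test} to this set with $M=1$, $g=(h-t)\chi$ and $b_1^\pm=\pm3\eps\chi$. We get $\delta\geq c\eps^2\exp(-9T\eps^2/\sigma^2)$. If $\delta/\eps^3$ is small enough, the prefactor is at least $\delta^{2/3}$, and so
\begin{equation}\label{eq:basic}
T\geq cL/\eps^2.
\end{equation}
Since $\Psi\leq(1+L^{3/2})L/\eps^2$, this proves the theorem when $L\leq C\ell^{3+p/2}$. Assume from now on that $L$ is larger.

\emph{Step 2: the wall.} Fix $u\in[\eps,1]$ and a number $B$ with $B^2\geq C\ell^{3+p/2}$, to be chosen below. Take the largest $R=a2^{-n}$ with $R^d\leq B^2u^p\ell^{-1-p/2}$. Then $n\leq C\ell$, and the set $A$ of Lemma~\ref{lem:small} has probability at least $e^{-CB^2}$.

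Let $S$ be a smooth nondecreasing function equal to $-1$ below $t_0-a$ and to $1$ above $t_0+a$. Let $\omega:\mathbb{R}\to[0,1]$ be smooth, equal to $1$ on $[t_0-a,t_0+a]$, and zero outside $[t_0-2a,t_0+2a]$. For $|t-t_0|\leq a/2$, define
\[
g_t=h\chi+S(x^{(1)})(3u\chi+G\Gamma)+B(x^{(1)}-t)\,\omega(x^{(1)})\,\chi.
\]
Multiplication by $S(x^{(1)})$ is bounded on $\HH$, so $\|g_t\|_\HH\leq C(\ell^{3/2}+B)\leq CB$. For $f_0\in A$, the function $F=f_0+g_t$ has the following properties on $X$.
\begin{enumerate}
\item[(i)] $F\geq h+2u$ where $x^{(1)}\geq t_0+a$, and $F\leq h-2u$ where $x^{(1)}\leq t_0-a$.
\item[(ii)] $|F-h|\leq4u$ on $P_\pm$.
\item[(iii)] Where $|x^{(1)}-t_0|\leq a$, we have $\partial_1F\geq B-G\geq B/2$ and
\[
|F-h-B(x^{(1)}-t)|\leq6G\leq aB/2.
\]
\end{enumerate}
By (i) and (iii), $|\{F\geq h\}|$ is a $2$-Lipschitz function of $t$. It is at least $w$ at $t=t_0-a/2$ and at most $w$ at $t=t_0+a/2$. Thus it is within $2\eps/B$ of $w$ for some $t$ in a fixed set of at most $B/\eps$ values. One such $t$ works for all $f_0$ in a set $A'\subset A$ of probability at least $(\eps/B)e^{-CB^2}$. Fix this $t$. By (i) and (iii) again, for $f_0\in A'$,
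\begin{equation}\label{eq:tie}
|\{F\geq h+\eps\}|\geq w-4\eps/B,\qquad|\{F\geq h-\eps\}|\leq w+4\eps/B.
\end{equation}

\emph{Step 3: the bumps.} Let $r$ be the radius of a ball of volume
\[
\max\{5\eps/B,\ (u/B)^p\}.
\]
Suppose first that $2r\leq R$. Each plateau then contains $M\geq c(R/r)^d$ disjoint balls of radius $2r$, and $1\leq M\leq B/\eps$. Put $b_i^+=6u\,\theta((\cdot-y_i)/r)$ for the centers $y_i$ in $P_-$, and $b_i^-=-6u\,\theta((\cdot-y_i')/r)$ for the centers $y_i'$ in $P_+$. By (F3), $\|b_i^\pm\|_\HH\leq Cur^{-\nu}\leq CB$.

By (i) and (ii), adding $b_i^+$ lifts a volume of at least $5\eps/B$ from below $h$ to above $h+\eps$. So $F+b_i^+$ is positive by (\ref{eq:tie}). Likewise $F+b_i^-$ is negative. Lemma~\ref{lem:test} and $\log(B/\eps)\leq CB^2$ give
\[
L\leq C_1B^2+\frac{36Tu^2}{\sigma^2M},
\]
where $C_1$ does not depend on $B$. With the choice $B^2=L/(2C_1)$, we obtain
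\[
T\geq c\,\frac{L}{u^2}\Bigl(\frac Rr\Bigr)^d\geq c\,\ell^{-1-p/2}\Phi(u).
\]
If $2r>R$, the same inequalities follow from (\ref{eq:basic}). Lemma~\ref{lem:Psi} and (\ref{eq:basic}) now prove the first claim. If $L\geq C\eps^{-p}\ell^{3+p/2}$, take $u=\eps$. Then $R=a$, so no power of $\ell$ is lost, and $\Psi=L/\eps^2+\Phi(\eps)$. \qed

\section{Proof of Theorem~\ref{th:gpcb}}\label{app:gpcb}

Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance after $t$ queries. The posterior expectation of $\sup_X|f|$ is a nonnegative martingale. So, with probability at least $0.9$, we have $|\mu_t(x)|\leq C$ for all $t$ and $x$. Assume this event.

GPCB removes $x$ from its uncertain set only if, for some $i$,
\[
\mu_{i-1}(x)-\sqrt{\beta_i}\,\sigma_{i-1}(x)\geq h-\eps\quad\text{or}\quad\mu_{i-1}(x)+\sqrt{\beta_i}\,\sigma_{i-1}(x)<h+\eps.
\]
Since $\beta_i\geq2L$, either inequality implies $\sigma_{i-1}^{-2}(x)\geq cL$. The algorithm stops only after removing a rate of at least $\min\{w,1-w\}$ of the points. If it stops after $t$ queries, the average of $\sigma_t^{-2}$ over $D_n$ is therefore at least $c_1L$ for a constant $c_1>0$.

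On the other hand, the variational formula for the posterior variance gives
\[
\sigma_t^{-2}(x)\leq\|g\|_\HH^2+\sigma^{-2}\sum_{i\leq t}g(x_i)^2\quad\text{for all $g\in\HH$ with $g(x)=1$.}
\]
Take $g=\theta((\cdot-x)/r)$ with $1/n\leq r\leq1$, and average over $x\in D_n$. This gives $c_1L\leq Cr^{-2\nu}+Ctr^d$. Choosing $r^{-2\nu}$ to be a small multiple of $L$ yields $t\geq cL^{1+p/2}$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We first convert the margin in value into a margin $m$ in volume. Define
\begin{align*}
m&=|\{f\geq h+\eps/2\}|-w, & I&=[h+\eps/2,h+\eps) &&\text{for positive $f$,}\\
m&=|\{f<h-\eps/2\}|-(1-w), & I&=[h-\eps,h-\eps/2) &&\text{for negative $f$.}
\end{align*}

\begin{lemma}\label{lem:margin}
If $f$ is positive or negative and satisfies (\ref{eq:lip}), then $m\geq|\{f\in I\}|$ and $m\geq\eta_0=c_0\eps/\sqrt L$.
\end{lemma}
\begin{proof}
We treat positive $f$; the other case is symmetric. The first inequality follows from the definition. Let $\phi$ be $2(f-h)/\eps-1$ clipped to $[0,1]$. It equals $1$ on a volume of at least $w$, and $0$ on a volume of at least $1-w-m$. The $L^1$ Poincar\'e inequality on $X$ gives
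\[
\min\{w,1-w-m\}\leq C\int_X\|\nabla\phi\|\leq C\sqrt L\,m/\eps.
\]
So either $m\geq(1-w)/2$ or $m\geq c\eps/\sqrt L$.
\end{proof}

Next we define the estimator. Partition $X$ into dyadic cubes $Q$ of side $\rho$. Let $\Pi_Q$ be tensor product polynomial interpolation at $\kappa^d$ equally spaced nodes of $Q$, and put
\[
e_Q(g)=\sup_Q\bigl(|g-\Pi_Qg|+\rho\|\nabla(g-\Pi_Qg)\|\bigr).
\]
On each $Q$, let $\hat f$ interpolate the averages of $\lceil\rho^{-2\nu}\rceil$ noisy values at each node. This costs at most $C\rho^{-2\nu-d}$ queries per unit volume. Put $\hat e_Q=e_Q(f)+\sup_Q|\hat f-\Pi_Qf|$.

\begin{lemma}\label{lem:local}
There is $C_0\geq1$ such that, if $\tau\geq C_0\rho^\nu\sqrt{\log(e/\rho)}$, then with probability at least $1-e^{-L}$ at most $C_0L\rho^{2\nu}/\tau^2$ cubes have $\hat e_Q>\tau$.
\end{lemma}
\begin{proof}
Let $g_j=\sum_ia_{j,i}\psi_{j,i}$ and $t=2^j\rho$. By Taylor's theorem when $t\leq1$, and directly when $t>1$,
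\[
e_Q(g_j)\leq C\rho^\nu\min\{t^{\kappa-\nu},t^{1-\nu}\}\max_i|a_{j,i}|,
\]
where the maximum is over the wavelets whose support meets $Q$. Under (\ref{eq:xi}), summing over $j$ gives $\max_Qe_Q(f^\sharp)\leq C\rho^\nu\sqrt{\log(e/\rho)}$. The $C\rho^{-d}$ noise averages have standard deviation at most $\sigma\rho^\nu$. By (F4), $\PP(\max_Q\hat e_Q\leq\tau/2)\geq1/2$ if $C_0$ is large.

The support of a level-$j$ wavelet meets at most $C\max\{1,t^{-d}\}$ cubes, so
\[
\Bigl(\sum_Qe_Q(g_j)^2\Bigr)^{1/2}\leq C\rho^\nu\min\{t^{\kappa-\nu-d/2},t^{1-\nu}\}\|a_{j,\cdot}\|_2.
\]
Summing over $j$ gives $\sum_Qe_Q(g)^2\leq C\rho^{2\nu}\|g\|_\HH^2$ for all $g\in\HH$.

Each $\hat e_Q$ is a seminorm of the Gaussian vector formed by $f$ and the noise averages. By the last bound, an element of Cameron--Martin norm at most $\sqrt{2L}$ has $\sum_Q\hat e_Q^2\leq CL\rho^{2\nu}$. It thus has $\hat e_Q>\tau/2$ for at most $CL\rho^{2\nu}/\tau^2$ cubes. Apply (F2).
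\end{proof}

For $u,\eta\in(0,1]$, let $\mathrm{EST}(u,\eta)$ be $\hat f$ with the largest dyadic $\rho\leq1$ that satisfies $C_0\rho^\nu\sqrt{\log(e/\rho)}\leq u$ and at least one of
\[
C_0L\rho^{2\nu+d}\leq\eta u^2,\qquad C_0L\rho^{2\nu}<u^2.
\]

\begin{lemma}\label{lem:est}
With probability at least $1-e^{-L}$, the estimate $\hat f=\mathrm{EST}(u,\eta)$ satisfies $|\{|\hat f-f|>u\}|\leq\eta$. Its number of queries per unit volume is at most
\[
Cu^{-2-p}\log^{1+p/2}(e/u)+\frac{CL}{u^2\max\{\eta,(u/\sqrt L)^p\}}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:local} with $\tau=u$. Under the first alternative, the exceptional cubes have total volume at most $\eta$. Under the second, there are none. The cost follows from the maximality of $\rho$.
\end{proof}

In the rest of this appendix, $N(u)=\{x\in X:|f(x)-h|\leq u\}$ and $\alpha=\eta_0/100$. The next lemma is deterministic. It says that a function which is close to $h$ and close to a polynomial is likely to pass slowly through a given short interval after a small random affine change.

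\begin{lemma}\label{lem:tilt}
Let $4\eps\leq u\leq\tau$, and let $I\subset[h-\eps,h+\eps]$ be an interval of length $\eps/2$. Let $g\in C^1(Q)$ satisfy $e_Q(g)\leq\tau$, and let $V$ be the volume of $\{x\in Q:|g(x)-h|\leq u\}$. Let $z\in[0,1]$ be the rescaled first coordinate on $Q$. If $a$ and $b$ are independent and uniform on $[-4u,4u]$ and $[-u,u]$, then with probability at least $2^{-9}$,
\[
|\{x\in Q:g(x)+a+bz\in I\}|\geq c\eps V/\tau.
\]
\end{lemma}
\begin{proof}
Consider one segment of $Q$ in the first coordinate direction. Let $\phi(z)$ be the restriction of $g-h$ to it, and suppose that $\{|\phi|\leq u\}$ has length $\lambda>0$. There is a polynomial $P$ of degree less than $\kappa$ with $|\phi-P|\leq\tau$ and $|\phi'-P'|\leq\tau$.

The set $\{|P|\leq3\tau\}\subset[0,1]$ contains $\{|\phi|\leq u\}$ and has at most $\kappa$ components. So one component $\Sigma$ has length at least $\lambda/\kappa$ and contains a point $z_0$ with $|\phi(z_0)|\leq u$. By Markov's inequality for polynomials,
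\begin{equation}\label{eq:slope}
|\phi'+b|\leq C\tau/\lambda\quad\text{on }\Sigma.
\end{equation}
If $|\phi|$ takes the value $2u$ on $\Sigma$, let $z_1$ be such a point. Otherwise $|P|<3\tau$ on $\Sigma$, which forces $\Sigma=[0,1]$, and we choose $z_1$ with $|z_1-z_0|\geq1/2$.

In both cases the two numbers $\phi(z_i)+bz_i$ lie in $[-3u,3u]$. They differ by at least $u/4$ when $|b|\geq u/2$ and $b$ has the appropriate sign, which has probability $1/4$. Given such $b$, the interval $I-h-a$ lies between them with probability at least $(u/4-\eps/2)/(8u)\geq1/64$. In that event, (\ref{eq:slope}) shows that $\{z:h+\phi(z)+a+bz\in I\}$ has length at least $c\eps\lambda/\tau$.

Thus each segment succeeds with probability at least $2^{-8}$. Weight the segments by $\lambda$. The successful fraction of the weight lies in $[0,1]$ and has mean at least $2^{-8}$, so it is at least $2^{-9}$ with probability at least $2^{-9}$. Fubini's theorem completes the proof.
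\end{proof}

\begin{lemma}\label{lem:heavy}
Assume $\log L\leq C\ell$. Let $u\geq4\eps$, and let $I\subset[h-\eps,h+\eps]$ be a fixed interval of length $\eps/2$. With probability at least $1-C\ell e^{-L}$, there are at most $C\ell L$ dyadic cubes of side $r(u)$, called heavy, outside which $N(u)$ has volume at most
\[
C\ell^2\,\frac u\eps\,|\{f\in I\}|+\alpha.
\]
\end{lemma}
\begin{proof}
Put $r=r(u)$. If $r=1$, declare $X$ heavy. Otherwise $u\sqrt\ell\leq r^\nu\leq Cu\sqrt\ell$. Let $\tau=C_0r^\nu\sqrt{\log(e/r)}$, so that $u\leq\tau\leq C\ell u$. Call $Q$ \emph{regular} if $e_Q(f)\leq\tau$. By Lemma~\ref{lem:local}, with probability at least $1-e^{-L}$ at most $L$ cubes are not regular. We declare them heavy.

Divide the cubes into $2^d$ classes by the parities of their indices, and fix one class. For each $Q$ in it, take smooth functions $\phi_Q$ and $\phi_Q'$ that equal $1$ and the coordinate $z$ on $Q$, respectively, and are supported in the concentric cube of side $2r$. We take them to be rescaled translates of two fixed functions. By (F3), for $\varsigma=cr^\nu$ the kernel
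\[
k-\varsigma^2\sum_Q(\phi_Q\otimes\phi_Q+\phi_Q'\otimes\phi_Q')
\]
is positive semidefinite. We may therefore write
\[
f=f_*+\varsigma\sum_Q(\xi_Q\phi_Q+\xi_Q'\phi_Q'),
\]
where the standard normal variables $\xi_Q,\xi_Q'$ and the GP $f_*$ are independent. Condition on $f_*$, and denote conditional probabilities by $\PP_*$. The restrictions of $f$ to the cubes of the class are now independent. Their regularity is determined, because $e_Q$ is unchanged by adding an affine function.

Put $V_Q=|Q\cap N(u)|$ and $V_Q'=|Q\cap\{f\in I\}|$. The affine change in Lemma~\ref{lem:tilt} shifts $(\xi_Q,\xi_Q')$ by $(a,b)/\varsigma$, a vector of length at most $C/\sqrt\ell$. On a disc of radius $C\sqrt\ell$ around the origin, such a shift changes the standard Gaussian density by at most a constant factor. We choose the disc so that its complement has probability at most $r^d$. Changing variables and averaging over $(a,b)$, we obtain from Lemma~\ref{lem:tilt} that, for regular $Q$ and all $t>0$,
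\[
\PP_*(V_Q'\geq c\eps t/\tau)\geq c\,\bigl(\PP_*(V_Q\geq t)-r^d\bigr).
\]
Sum over the regular cubes of the class, and apply (F5) to both counts. With probability at least $1-2e^{-L}$,
\begin{align*}
\#\{Q\text{ regular}:V_Q\geq t\}&\leq C\,\#\{Q:V_Q'\geq c\eps t/\tau\}+CL\\
&\leq\frac{C\tau}{\eps t}\,|\{f\in I\}|+CL.
\end{align*}

Use this for every class and for the $O(\ell)$ values $t=2^{-i}r^d\geq\alpha r^d/2$, $i\geq0$. For each class and each $t$, declare heavy $\lceil CL\rceil$ of the regular cubes with $t\leq V_Q<2t$, or all of them if there are fewer. The others contribute at most $C(\tau/\eps)|\{f\in I\}|$ to the volume of $N(u)$. Cubes not covered by any $t$ have $V_Q<\alpha r^d$, and contribute at most $\alpha$ in total.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:upper}}
Suppose first that $L\geq\eps^{-p}\ell^{1+p/2}$. Compute $\hat f=\mathrm{EST}(\eps/4,\eta_0/2)$ on $X$, and output ``positive'' if and only if $|\{\hat f\geq h\}|\geq w$. By Lemmas~\ref{lem:margin} and~\ref{lem:est}, this costs $C\Psi$ and errs with probability at most $2e^{-L}$. Replacing $L$ by $2L$ proves the second claim.

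In the remaining case, $\log L\leq C\ell$. Under this condition, we show that PEEL costs $C\ell^C\Psi$ and errs with probability at most $C\ell^2e^{-L}$. Replacing $L$ by $L+\log(C\ell^2)$ then proves the first claim.

\emph{Step 1: cost.} Every charge is at most $C$. At level $j$, the inner loop therefore makes at most $C\ell^2L/u_j^2$ queries and deletes at most $C\ell L$ cells. Their volume is at most $C\ell^C\min\{1,Lu_j^p\}$. The cubes of $\hat f_j$ subdivide these cells, because their side satisfies $\rho^\nu\leq u_j$. By Lemma~\ref{lem:est}, computing $\hat f_j$ costs at most
\[
C\ell^C\bigl(L/u_j^2+\Phi(\max\{u_j,\eps\})\bigr).
\]
This also holds for $j=0$. The second loop costs $C\ell^8L/\eps^2$. By Lemma~\ref{lem:Psi}, the total is at most $C\ell^C\Psi$ on every run.

\emph{Step 2: good events.} Draw in advance the noise needed to define each $\hat f_j$ on all of $X$. The algorithm reads only a part of it. Assume (\ref{eq:lip}), the conclusion of Lemma~\ref{lem:est} for each $\hat f_j$, and the conclusion of Lemma~\ref{lem:heavy} for each $u=64u_j$ and both choices of $I$. These fail with total probability at most $C\ell^2e^{-L}$. Condition on $f$ and this noise, and suppose that $f$ is positive or negative. By Lemma~\ref{lem:margin}, for some $K=C\ell^2\geq16$:
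\begin{enumerate}
\item[(a)] The set $E=\bigcup_j\{|\hat f_j-f|>u_j/8\}$ has volume at most $m/8$.
\item[(b)] Outside at most $C\ell L$ heavy cells of level $j$, the set $N(3u_j)$ has volume at most $\lambda_j/4$, where $\lambda_j=Kmu_j/\eps\geq m\geq100\alpha$.
\end{enumerate}
Choose the constant in the probes so that, with probability at least $1-\alpha$, the average at every scale $i$ is within $u_i$ of $f(x)$. An accurate probe of depth $j$ has the following properties. It exits only with the sign of $f(x)-h$. It survives if $x\in N(u_j)$, and only if $x\in N(3u_j)$. It reaches scale $i\geq1$ only if $x\in N(6u_i)$.

\emph{Step 3: the first loop.} Let $U_j$ be $U$ at the start of level $j$, and let $W_j$ be $W$ after the inner loop. We show by induction that, except with probability $e^{-L}$ per level,
\begin{equation}\label{eq:inv}
|W_j\cap N(u_j)|\leq\lambda_j.
\end{equation}
This is trivial for $j=0$. Let $j\geq1$, and assume it for all smaller indices.

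Take $x\in U_j\setminus(E\cup N(u_j))$, and let $i<j$ be the first index with $|f(x)-h|>u_{i+1}$. Then $|\hat f_i(x)-h|>u_i/4$. Since $x$ was not labeled at level $i$, it lies in $W_i$. Hence $i\geq1$, and $x\in W_i\cap N(u_i)$ with $u_i<2|f(x)-h|$. Summing (\ref{eq:inv}) over such $i$ shows that, for every $W\subset U_j$ and $i\leq j$,
\[
|W\cap N(6u_i)|\leq b+C\lambda_i\quad\text{and}\quad|W|\leq b+C\lambda_0,
\]
where $b=|W\cap N(u_j)|$. So a probe at a uniform point of $W$ satisfies
\begin{equation}\label{eq:reach}
\PP(\text{the probe reaches scale }i)\leq C(b+\lambda_i)/|W|\qquad(0\leq i\leq j).
\end{equation}

Call a draw of the inner loop \emph{early} if the current $W$ has $b>\lambda_j$. Consider an early draw, conditionally on the past. Let $Z$ be its charge, and let $H$ indicate that the probe survives in a heavy cell. The survival probability $\pi$ is at least $0.99\,b/|W|$. By (b), the probability of surviving outside the heavy cells is at most $b/(4|W|)+\alpha\leq\pi/2$. Thus $\EE H\geq\pi/2$. Since $\lambda_i\leq bu_i/u_j$, (\ref{eq:reach}) gives
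\[
\EE Z\leq\pi+C\sum_{i\leq j}\frac{u_j^2}{u_i^2}\cdot\frac{u_i}{u_j}\cdot\frac b{|W|}\leq C\,\EE H.
\]
For a small constant $c_1$ we have $e^{c_1Z-H}\leq1+2c_1Z-H/2$, and hence $\EE e^{c_1Z-H}\leq1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-L}$ the early draws satisfy
\[
c_1\sum Z\leq\sum H+L\leq C\ell L.
\]
The last inequality holds because a heavy cell can be deleted only once. If the charge limit of the loop is a large enough multiple of $\ell L$, the early draws cannot exhaust it. So either $W$ becomes null or some draw is not early. Since $W$ only shrinks, (\ref{eq:inv}) follows.

\emph{Step 4: the second loop.} If $|U|=0$, there is nothing to estimate. Otherwise, the final $U$ equals $W_J$. By (\ref{eq:inv}) and (\ref{eq:reach}), a probe at a uniform point of $U$ reaches scale $i$ with probability at most $v_i=C\lambda_i/|U|$. Hence $\EE Y_j^2\leq v_j$, and a probe of depth $j$ has expected cost at most
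\[
C\ell\sum_{i\leq j}\frac{v_i}{u_i^2}\leq\frac{C\ell Km}{\eps u_j|U|}.
\]
Put $t=m/((J+1)|U|)\leq v_j$ and
\[
n_j=\lceil4Lv_j/t^2\rceil\leq1+\frac{CK\ell^2Lu_j|U|}{\eps m}.
\]
The first $n_j$ probes have expected total cost at most $CK^2\ell^3L/\eps^2$, and each costs at most $C\ell/\eps^2$. By (F5), they are completed within the budget $C\ell^7L/\eps^2$ except with probability $e^{-L}$.

Running means of independent copies of $Y_j$ form a reverse martingale. Bernstein's inequality therefore holds uniformly over all sample sizes of at least $n_j$: except with probability $2\exp(-n_jt^2/(4v_j))\leq2e^{-L}$, all these means are within $t$ of $\EE Y_j$. Summing over $j$, except with probability $C\ell e^{-L}$,
\begin{equation}\label{eq:ml}
|U|\,\Bigl|\sum_j(\bar Y_j-\EE Y_j)\Bigr|\leq m.
\end{equation}

\emph{Step 5: the output.} For $x\in U$, let $s(x)$ be the expected exit sign of a probe of depth $J$ at $x$, counting survival as $0$. Then $\int_Us=|U|\sum_j\EE Y_j$. By (\ref{eq:ml}), the statistic in the last line of PEEL is within $m$ of $\int_Xs$.

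Let $x\notin E$ and $|f(x)-h|\geq\eps/2$. If $x$ was labeled, its label is the sign of $f(x)-h$. Otherwise $s(x)$ is within $2\alpha$ of this sign, because $3u_J<\eps/2$. For positive $f$, it follows that
\[
\int_Xs\geq2(w+m-|E|)-1-2\alpha>2w-1+m.
\]
In the same way, $\int_Xs<2w-1-m$ for negative $f$. The output is correct in both cases. No constant in this appendix depends on $h$. \qed

\section{Proofs of Corollaries~\ref{cor:grid} and~\ref{cor:gap}}\label{app:cor}

\noindent\textbf{Proof of Corollary~\ref{cor:grid}}
Let $f_n(x)$ be the value of $f$ at the point of $D_n$ nearest to $x$. The finite problem is Problem~\ref{prob} for $f_n$. Put $T=T^*(\eps/2,\delta^2/16)$, which is at most a power of $L/\eps$. By (\ref{eq:lip}) and the assumption on $n$, except with probability $\delta/2$,
\[
\|f-f_n\|_\infty\leq\eps/2\quad\text{and}\quad T\|f-f_n\|_\infty^2\leq\sigma^2.
\]
On this event, if $f$ has a type with margin $2\eps$, then $f_n$ has that type with margin $\eps$. This proves the first inequality.

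For the second, run on $f_n$ an algorithm that attains $T$. Fix $f$ in the above event. If $f_n$ has a type with margin $\eps$, then $f$ has it with margin $\eps/2$. The likelihood ratio of the run on $f_n$ to the run on $f$ has second moment at most $\exp(T\|f-f_n\|_\infty^2/\sigma^2)\leq e$. By the Cauchy--Schwarz and Jensen inequalities, the error probability is at most $\delta/2+\sqrt{e\delta^2/16}\leq\delta$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:gap}}
For $\eps'=1/2,1/4,\dots$ while $\eps'>\eps$, run the algorithm of Theorem~\ref{th:upper} with margin $\eps'$ at the thresholds $h+2\eps'$ and $h-2\eps'$. Output ``positive'' if the first run does, and otherwise output ``negative'' if the second run does. If no output is reached, finish with a run at threshold $h$ and margin $\eps$. Give each run error probability $\delta/(C\ell)$.

With probability at least $1-\delta$, no run errs. An early output then implies $q(f)\geq h+\eps'$ or $q(f)<h-\eps'$, respectively, and an output occurs as soon as $3\eps'<\Delta_w$. So the answer is correct, and every margin used is at least $c\min\{1/2,\Delta_w+\eps\}$. The claim follows because $\Psi$ is nonincreasing in the margin and varies at most polynomially in each argument. \qed

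\end{document}
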